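\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Strong Duality in Nonconvex Risk-Constrained Learning:
A Correction and an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the strong duality theorem of Kalogerias and Pougkakiotis for
nonconvex learning with two-step compositional risks. That theorem cannot be
proved as stated, because it is false: a classification problem with a
conditional value-at-risk (CVaR) objective meets all its hypotheses and has
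primal value $1$ and dual value $1/2$. We give a short proof of a corrected
theorem, in which the outer risks act on conditional means. The proof rounds
the losses to a grid, cuts each grid cell at a median, and separates a point
from a convex set. It uses no convexity theorem for vector measures. We recover
both the risk-neutral case and, in full, the repaired theorem for decomposable
policies that the same authors recently derived from the Kingman--Robertson
theorem. We also determine exactly which law-invariant outer risks obey the
original statement. Among the coherent ones, only the expectation does.
\end{abstract}

\section{Introduction}
Requirements such as fairness or safety turn a learning task into a constrained
program, which is usually solved through its Lagrangian dual. When the losses
are nonconvex, one has to explain why the dual has the correct value. For
expected losses, the customary explanation is Lyapunov's convexity theorem. If
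the features have no atoms, two policies can be spliced into a third whose
expected losses are the averages of theirs \cite{LZ,Ribeiro,Chamon}.

Kalogerias and Pougkakiotis \cite{KP} proposed a model in which each loss is
evaluated by an inner risk over the label given the features, and then by an
outer risk over the features. Their main result \cite[Theorem 3]{KP} asserts
strong duality for all real-valued, convex, lower semicontinuous and positively
homogeneous outer risks. It is deduced from an early version of their companion
paper \cite{KPrev}, which was based on Uhl's theorem \cite{Uhl}.

\emph{This assertion is false, so no proof of it at its stated strength
exists.} The obstruction is already visible in the 2026 revision of
\cite{KPrev}, which is the closest work to ours. That revision gives a
mean-CVaR functional program with a duality gap, and repairs the model by
placing a conditional expectation inside each risk measure. To prove the
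repaired theorem, it constructs an infinite-dimensional vector measure, shows
that its densities form a thin set, and applies the Kingman--Robertson theorem
\cite{KR}. We know of no simpler proof in the literature.

Our main contribution is to replace this machinery by one observation. After
rounding, a vector of losses is constant on each of countably many cells.
Halving the \emph{probability} of every cell therefore halves all the losses at
once, up to a uniformly small error, and a probability is halved by cutting at a
median. This proves a corrected form of \cite[Theorem 3]{KP}
(Theorem~\ref{thm:main}). A short supplement removes lower semicontinuity and
gives the repaired theorem of \cite{KPrev} for decomposable policies at full
strength (Corollary~\ref{cor:full}).

We also account for what is lost in the correction.
Proposition~\ref{prop:gap} refutes the original statement within the learning
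model itself. With no added assumption, the statement does hold for outer
expectations and arbitrary inner risks (Corollary~\ref{cor:neutral}), and
Theorem~\ref{thm:sharp} shows that this is best possible among law-invariant
outer risks.

\paragraph*{\textbf{Notation}}
We write $\one_A$ for the indicator of a set $A$, $(z)_+=\max\{z,0\}$, and
$|\cdot|_\infty$ for the maximum norm on $\R^n$. An exponent $p\in[1,\infty]$
is fixed, and $\mathcal L_p(\mu)$ carries its norm topology. A set of policies
is \emph{decomposable} if, for any two members $f,g$ and any Borel set $A$, it
contains the policy equal to $f$ on $A$ and to $g$ elsewhere.

\section{Bisection and Duality in Functional Programming}\label{sec:tools}
Let $\mu$ be a Borel probability measure on $\R^d$, let
$T\colon\R^d\to\R^q$ be Borel, and let $(\mu_h)_{h\in\R^q}$ be a regular
conditional distribution of $\mu$ given $T=h$. We call $\mu$ \emph{nonatomic
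given $T$} if almost every $\mu_h$ is nonatomic. For constant $T$ this is
ordinary nonatomicity. Whenever the condition holds, we fix a Borel set
$\mathcal H$ with $\mu(T\in\mathcal H)=1$ such that $\mu_h$ is nonatomic and
$\mu_h(T=h)=1$ for every $h\in\mathcal H$.

\begin{lemma}[Rounding and bisection]\label{lem:round}
Let $\mu$ be nonatomic given $T$.
\begin{enumerate}
\item[(a)] Every Borel set $B$ has a Borel subset $A$ with
$\mu_h(A)=\mu_h(B)/2$ for all $h\in\mathcal H$.
\item[(b)] For every Borel $\bm V\colon\R^d\to\R^n$ and $\eps>0$, there is a
Borel $s\colon\R^d\to\{-1,1\}$ such that
\[
\Big|\int s\bm V\,d\mu_h\Big|_\infty\le\eps
\]
for all $h\in\mathcal H$ for which $\bm V$ is $\mu_h$-integrable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix a Borel injection $\phi\colon\R^d\to(0,1)$, for example by interleaving
digits. For $h\in\mathcal H$, the function
$G_h(t)=\mu_h(B\cap\{\phi\le t\})$ is continuous and nondecreasing on $[0,1]$,
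and runs from $0$ to $\mu_h(B)$. Let $\tau(h)$ be the first point of $[0,1]$ at
which it equals $\mu_h(B)/2$, and put $\tau=0$ off $\mathcal H$. On
$\mathcal H$ we have $\tau(h)\le t$ if and only if $G_h(t)\ge\mu_h(B)/2$, so
$\tau$ is Borel. Take $A=B\cap\{\phi\le\tau\circ T\}$.

(b) Let $\bm K=\lfloor\bm V/\eps\rfloor$, componentwise. Apply (a) to each cell
$\{\bm K=\bm k\}$, $\bm k\in\mathbb Z^n$, and put $s=1$ on one half and $s=-1$
on the other. Then $s$ integrates to zero on each cell, so
$\int s\bm K\,d\mu_h=0$. The claim follows from
$|\bm V-\eps\bm K|_\infty\le\eps$.
\end{proof}

\begin{remark}
Part (a) is a standard fact; see \cite{Delbaen} for abstract versions. Passing
to piecewise constant data is also an old idea, found in Uhl's proof
\cite{Uhl} and in the time-sharing argument of Yu and Lui \cite{YL}. What
matters here is that rounding the \emph{values} of $\bm V$ gives one partition
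and one error bound for all $h$.
\end{remark}

Next, let $J_0,\dots,J_m$ be real functions on an arbitrary set $\mathcal F$.
For $\bm c\in\R^m$ and $\bm\lambda\in\R^m_+$, define
\begin{align*}
\mathsf P^*&=\inf\{J_0(f): f\in\mathcal F,\ J_i(f)\le c_i,\ 1\le i\le m\},\\
\mathsf L(f,\bm\lambda)&=J_0(f)+\textstyle\sum_{i=1}^m\lambda_i(J_i(f)-c_i),\\
\mathsf D(\bm\lambda)&=\inf_{f\in\mathcal F}\mathsf L(f,\bm\lambda),\qquad
\mathsf D^*=\sup_{\bm\lambda\ge\bm 0}\mathsf D(\bm\lambda).
\end{align*}
Always $\mathsf D^*\le\mathsf P^*$. \emph{Strong duality} means that
$\mathsf D(\bm\lambda)=\mathsf P^*$ for some $\bm\lambda\ge\bm 0$.
\emph{Slater's condition} means that some $f\in\mathcal F$ has $J_i(f)<c_i$ for
all $i\ge1$. The next lemma says that approximate midpoints suffice. It belongs
to the classical theory of convexlike programs \cite{Fan,Konig,Jeyakumar}, and
we include its proof.

\begin{lemma}\label{lem:sep}
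Suppose that for all $f,g\in\mathcal F$ and $\delta>0$ there is
$e\in\mathcal F$ with
\begin{equation}\label{eq:mid}
J_i(e)\le\tfrac12J_i(f)+\tfrac12J_i(g)+\delta,\qquad 0\le i\le m.
\end{equation}
Then Slater's condition implies strong duality.
\end{lemma}

\begin{proof}
If $\mathsf P^*=-\infty$, any $\bm\lambda\ge\bm 0$ will do, so let
$\mathsf P^*$ be finite. The set
\[
\mathcal C=\bigcup_{f\in\mathcal F}
\{\bm u\in\R^{m+1}: u_i>J_i(f),\ 0\le i\le m\}
\]
is open. By \eqref{eq:mid} it is closed under midpoints, hence under dyadic
convex combinations. It is therefore convex: for $\bm u,\bm v\in\mathcal C$, the
combination with weight $\alpha$ equals the combination with a nearby dyadic
weight $\beta$ of the points $\bm u+\bm z,\bm v+\bm z\in\mathcal C$, where
$\bm z=(\alpha-\beta)(\bm u-\bm v)$.

Since $(\mathsf P^*,\bm c)\notin\mathcal C$, separation gives
$(\lambda_0,\bm\lambda)\ne\bm 0$ with
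\[
\lambda_0(u_0-\mathsf P^*)+\textstyle\sum_{i=1}^m\lambda_i(u_i-c_i)\ge0
\quad\text{on }\mathcal C.
\]
Letting any one $u_i$ grow shows that $\lambda_i\ge0$. By continuity the
inequality also holds at $\bm u=(J_i(f))_{i=0}^m$ for each $f\in\mathcal F$. A
Slater point then rules out $\lambda_0=0$, and division by $\lambda_0$ gives
$\mathsf D(\bm\lambda/\lambda_0)\ge\mathsf P^*$.
\end{proof}

\section{Risk-Constrained Learning with Nonconvex Losses}
We now turn to the model of \cite{KP}. For $0\le i\le m$, let $(\bm X_i,Y_i)$
be a random feature--label pair in $\R^d\times\R$, and let $\mathcal D_i$ be the
law of $\bm X_i$. Let $\ell_i\ge0$ be a loss, $\widehat\rho_i$ an inner
(conditional) risk, $\rho_i$ an outer risk, and $\mathcal F$ a set of policies
$f\colon\R^d\to\R^k$. The problem is
\begin{equation}\tag{RCL}\label{eq:RCL}
\boxed{\begin{array}{rl}
\underset{f\in\mathcal F}{\text{minimize}}&J_0(f)\\
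\text{subject to}&J_i(f)\le c_i,\quad 1\le i\le m,
\end{array}}
\end{equation}
where $J_i(f)=\rho_i\big(\widehat\rho_i(\ell_i(f(\bm X_i),Y_i)\,|\,\bm X_i)\big)$.

Inner risks are defined in \cite{KP} by the substitution rule, which says that
their value at $\bm X_i=\bm x$ has the form
\[
Z_i^f(\bm x)=F_i(f(\bm x),\bm x)
\]
for a function $F_i$ that does not depend on $f$. Thus
$J_i(f)=\rho_i(Z_i^f)$. We need no convexity or continuity of $F_i$.

\begin{assumption}\label{as:orig}
For $0\le i\le m$:
\begin{enumerate}
\item $\mathcal D_0$ is nonatomic and $\mathcal D_i\ll\mathcal D_0$.
\item $\mathcal F$ is decomposable, and $Z_i^f\in\mathcal L_p(\mathcal D_i)$
for all $f\in\mathcal F$.
\item $\rho_i\colon\mathcal L_p(\mathcal D_i)\to\R$ is convex and lower
semicontinuous.
\item Problem \eqref{eq:RCL} satisfies Slater's condition.
\end{enumerate}
\end{assumption}

Each $\rho_i$ is then continuous, as is every real-valued lower semicontinuous
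convex function on a Banach space \cite[Ch.~I, Cor.~2.5]{ET}. The claim of
\cite[Theorem 3]{KP} is that Assumption~\ref{as:orig}, with $p=1$ and
positively homogeneous $\rho_i$, implies strong duality.

\begin{proposition}\label{prop:gap}
There is an instance of \eqref{eq:RCL} that satisfies every hypothesis of
\cite[Theorem 3]{KP} and has $\mathsf P^*=1$ and $\mathsf D^*=1/2$.
\end{proposition}

\begin{proof}
Take $d=k=m=1$ and $c_1=1/2$. Let $\mathcal D_0=\mathcal D_1=\mu$ be uniform on
$[0,1]$, let $Y_0\equiv-1$ and $Y_1\equiv1$, and let $\mathcal F$ consist of
all bounded Borel functions. Both losses are the ramp
$\ell(z,y)=\min\{1,(1-yz)_+\}$, and both inner risks are conditional
expectations. Finally, $\rho_1=\E$ and $\rho_0=\mathrm{CVaR}_{1/2}$, that is,
\[
\rho_0(Z)=\sup\{\E[\zeta Z]:0\le\zeta\le2,\ \E\zeta=1\}.
\]
The constant policies $1$ and $-1$ have $(J_0,J_1)=(1,0)$ and $(0,1)$,
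respectively. The first is strictly feasible, so all the hypotheses hold.

For every $f$, we have $Z_0^f=1$ on $\{f>0\}$ and $Z_1^f=1$ on $\{f\le0\}$.
Feasibility thus forces $\mu(f>0)\ge1/2$, and the choice
$\zeta=\one_{\{f>0\}}/\mu(f>0)$ gives $J_0(f)\ge1$. Hence $\mathsf P^*=1$. The
two constant policies give
\[
\mathsf D(\lambda)\le\min\{1-\lambda/2,\ \lambda/2\}\le1/2.
\]
Equality holds at $\lambda=1$, since $J_0(f)+J_1(f)\ge\E[Z_0^f+Z_1^f]\ge1$.
\end{proof}

\begin{remark}
Splicing two policies mixes the \emph{distributions} of their losses, whereas
convexity of a risk concerns averages of the \emph{losses themselves}. CVaR is
concave under the first operation. The existence of a duality gap in a
mean-CVaR functional program is due to \cite[Section 5]{KPrev}.
\end{remark}

A conditional expectation turns the first operation into the second. The next
assumption, adapted from the revised model of \cite{KPrev}, supplies one.

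\begin{assumption}\label{as:new}
There is a Borel map $T\colon\R^d\to\R^q$ such that $\mathcal D_0$ is nonatomic
given $T$ and, for $0\le i\le m$,
\[
\rho_i(Z)=\rho_i(M_iZ)\quad\text{for all }Z\in\mathcal L_p(\mathcal D_i),
\]
where $M_iZ=\E_{\mathcal D_i}[Z\,|\,T]$.
\end{assumption}

\begin{remark}
The identity holds for $\rho_i=r_i\circ M_i$, whatever the risk $r_i$. For
example, $T$ may record a discrete or continuous group attribute, and $\rho_i$
may be the CVaR across groups of the mean within each group.
\end{remark}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:orig} and \ref{as:new}, problem \eqref{eq:RCL}
exhibits strong duality.
\end{theorem}

\begin{proof}
Put $\mu=\mathcal D_0$, $w_i=d\mathcal D_i/d\mu$ and
$v_i=w_i/\E_\mu[w_i\,|\,T]$, with $v_i=0$ where the denominator vanishes. We
use finite Borel versions throughout, the denominator being a function of $T$.
If $Z\in\mathcal L_1(\mathcal D_i)$, then $w_iZ\in\mathcal L_1(\mu)$, so $v_iZ$
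is $\mu_{T(\bm x)}$-integrable for $\mu$-almost every $\bm x$. Bayes' formula
reads
\begin{equation}\label{eq:bayes}
(M_iZ)(\bm x)=\int v_iZ\,d\mu_{T(\bm x)}
\quad\text{for $\mathcal D_i$-a.e.\ }\bm x.
\end{equation}

Fix $f,g\in\mathcal F$ and $\delta>0$, and write
\[
\bar Z_i=\tfrac12(Z_i^f+Z_i^g),\qquad \Delta_i=\tfrac12(Z_i^f-Z_i^g).
\]
By continuity, choose $\eps>0$ such that, for every $i$,
$\rho_i(\bar Z_i+R)\le\rho_i(\bar Z_i)+\delta$ whenever $|R|\le\eps$ almost
everywhere. Let $s$ be given by Lemma~\ref{lem:round}(b) for
$\bm V=(v_i\Delta_i)_{i=0}^m$. By \eqref{eq:bayes}, $R_i=M_i(s\Delta_i)$
satisfies $|R_i|\le\eps$, $\mathcal D_i$-almost everywhere.

Let $e\in\mathcal F$ equal $f$ where $s=1$ and $g$ where $s=-1$. Then
$Z_i^e=\bar Z_i+s\Delta_i$, which has the same image under $M_i$ as
$\bar Z_i+R_i$. Assumption~\ref{as:new} and convexity give
\begin{align*}
J_i(e)=\rho_i(\bar Z_i+R_i)&\le\rho_i(\bar Z_i)+\delta\\
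&\le\tfrac12J_i(f)+\tfrac12J_i(g)+\delta.
\end{align*}
Lemma~\ref{lem:sep} completes the proof.
\end{proof}

This is the whole argument for lower semicontinuous risks, the only ones
considered in \cite{KP}. The repaired theorem of \cite{KPrev} also admits
discontinuous convex functionals, and for these alone we need to remove the
rounding error. The following statement is a case of the conditional Lyapunov
theorem of Dynkin and Evstigneev \cite{DE}. We prove it directly, by carrying
the parameter $h$ through a classical induction based on bisection and the
intermediate value theorem (compare \cite{Halmos,Ross}).

\begin{lemma}\label{lem:exact}
Lemma~\ref{lem:round}(b) also holds with $\eps=0$.
\end{lemma}

\begin{proof}
Restrict $\mathcal H$ to the Borel set of $h$ for which
$\bm V=(V_1,\dots,V_n)$ is $\mu_h$-integrable, and put $V_0=1$. We show by
induction on $n$ that every Borel set $B$ has a Borel subset $A$ with
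\begin{equation}\label{eq:half}
\int_AV_j\,d\mu_h=\frac12\int_BV_j\,d\mu_h,
\quad 0\le j\le n,\ h\in\mathcal H.
\end{equation}
Taking $B=\R^d$ and $s=2\one_A-1$ then proves the lemma. The case $n=0$ is
Lemma~\ref{lem:round}(a).

For the inductive step, use the case $n-1$ to bisect $B$, then both halves, and
so on. Let $b_l(\bm x)\in\{0,1\}$ record which half contains $\bm x$ at stage
$l$, and put $\theta=\sum_{l\ge1}2^{-l}b_l$. For $j<n$ and $h\in\mathcal H$,
the signed measure $d\nu=V_j\,d\mu_h$ on $B$ gives each pattern of the first
$l$ digits the mass $2^{-l}\nu(B)$. Its image under $\theta$ is therefore
$\nu(B)$ times Lebesgue measure on $[0,1]$. Hence every set
\[
W_t=\{\bm x\in B:t<\theta(\bm x)\le t+\tfrac12\},\quad 0\le t\le\tfrac12,
\]
satisfies \eqref{eq:half} for $j<n$. The case $j=0$ also shows that the level
sets of $\theta$ are $\mu_h$-null. It follows that
\[
\psi_h(t)=\int_{W_t}V_n\,d\mu_h-\frac12\int_BV_n\,d\mu_h
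\]
is continuous in $t$, with $\psi_h(0)=-\psi_h(1/2)$. Let $\tau(h)$ be its first
zero, and put $\tau=0$ off $\mathcal H$. For $h\in\mathcal H$ and
$0\le a\le1/2$, we have $\tau(h)\le a$ if and only if
$\inf_{t\in\mathbb Q\cap[0,a]}|\psi_h(t)|=0$, so $\tau$ is Borel. The set
$A=\{\bm x\in B:0<\theta(\bm x)-\tau(T(\bm x))\le1/2\}$ satisfies
\eqref{eq:half}.
\end{proof}

\begin{corollary}\label{cor:full}
(a) Theorem~\ref{thm:main} holds without lower semicontinuity of the $\rho_i$.

(b) (The theorem of \cite{KPrev} for decomposable policies.) Let
$\bm S=(\bm H,\bm U)$ be a random vector such that the law of $\bm U$ given
$\bm H$ is almost surely nonatomic. Let $g^o$ and the components of $\bm g$ be
real concave functions on $\R^N$, let $\mathcal X\subseteq\R^N$ be convex, and
let $\Pi$ be decomposable. For $1\le i\le N$, let
$\varphi_i(\pi(\bm S),\bm S)\in\mathcal L_p$ for all $\pi\in\Pi$, and let $r_i$
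be any real convex functional on the $\mathcal L_p$ space of the law of
$\bm H$. Then Slater's condition implies strong duality for
\[
\begin{array}{rl}
\underset{(\bm z,\pi)\in\mathcal X\times\Pi}{\text{maximize}}&g^o(\bm z)\\
\text{subject to}&z_i+r_i\big(-\E[\varphi_i(\pi(\bm S),\bm S)|\bm H]\big)\le0
\ \ \forall i,\\
&\bm g(\bm z)\ge\bm 0.
\end{array}
\]
\end{corollary}

\begin{proof}
(a) Use Lemma~\ref{lem:exact} in the proof of Theorem~\ref{thm:main}. Then
$R_i=0$, and continuity is not needed.

(b) Take every $\mathcal D_i$ to be the law of $\bm S$, let $T$ be the
projection onto $\bm H$, and put $F_i=-\varphi_i$ and $\rho_i=r_i\circ M_i$.
Given $(\bm z,\pi)$ and $(\bm z',\pi')$, splice $\pi$ and $\pi'$ as in (a), and
pair the result with $(\bm z+\bm z')/2$. This pair satisfies \eqref{eq:mid} for
$-g^o$, for $-\bm g$ and for the risk constraints, so Lemma~\ref{lem:sep}
applies on $\mathcal X\times\Pi$.
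\end{proof}

\section{The Risk-Neutral Case and a Converse}
When the outer risks are expectations, the original statement needs no
correction.

\begin{corollary}\label{cor:neutral}
Let Assumption~\ref{as:orig} hold, and let each $\rho_i$ be a real multiple of
$\E_{\mathcal D_i}$. Then \eqref{eq:RCL} exhibits strong duality, whatever the
losses and the inner risks.
\end{corollary}

\begin{proof}
Assumption~\ref{as:new} holds with $T$ constant.
\end{proof}

This covers the risk-neutral classification and regression problems of
\cite[Section IV]{KP}, as well as inner CVaR and nonconvex inner
semideviations. We now show that law-invariant outer risks, namely those that
depend only on the distribution of their argument, allow nothing more.

\begin{theorem}\label{thm:sharp}
Let $\mu$ be nonatomic, and let $\rho\colon\mathcal L_1(\mu)\to\R$ be convex,
lower semicontinuous, positively homogeneous and law-invariant. Consider the
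instances of \eqref{eq:RCL} that satisfy Assumption~\ref{as:orig} with $p=1$,
$\mathcal D_i=\mu$, $Z_i^f\ge0$ and $\rho_i\in\{\rho,\E\}$ for all $i$ and $f$.
All of them exhibit strong duality if and only if
\begin{equation}\label{eq:mean}
\rho(Z)=\rho(1)\,\E Z\quad\text{for all nonnegative }Z\in\mathcal L_1(\mu).
\end{equation}
If \eqref{eq:mean} fails, one of them has $\mathsf D^*<\mathsf P^*$.
\end{theorem}

\begin{proof}
If \eqref{eq:mean} holds, replace $\rho$ by $\rho(1)\E$ and apply
Corollary~\ref{cor:neutral}. Conversely, suppose that no such instance has a
duality gap. We claim that
\begin{equation}\label{eq:ind}
\rho(\one_B)\le\rho(1)\mu(B)\quad\text{for every Borel set }B.
\end{equation}
Suppose $B$ violates this, and let $t=\mu(B)$. For any Borel set $A$,
nonatomicity gives a set $A'$ of the same measure that contains $B$ or is
contained in it. Then $\rho(\one_A)=\rho(\one_{A'})$ and
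$\|\one_{A'}-\one_B\|_1=|\mu(A)-t|$. By continuity of $\rho$, there is
$\eta>0$ such that
\[
|\mu(A)-t|\le\eta\quad\Longrightarrow\quad\rho(\one_A)\ge t\rho(1)+\eta.
\]
Now minimize $\rho(\one_{\{f>0\}})$ over bounded Borel $f\colon\R^d\to\R$,
subject to
\[
\E\one_{\{f>0\}}\le t+\eta,\qquad \E\one_{\{f\le0\}}\le1-t+\eta.
\]
This is an admissible instance, with zero--one losses, inner conditional
expectations and the Slater point $f=\one_B$. By the choice of $\eta$, it has
$\mathsf P^*\ge t\rho(1)+\eta$. On the other hand, the constant policies $\pm1$
give
\begin{align*}
\mathsf D(\bm\lambda)&\le t\,\mathsf L(1,\bm\lambda)
+(1-t)\,\mathsf L(-1,\bm\lambda)\\
&=t\rho(1)-\eta(\lambda_1+\lambda_2)\le t\rho(1)
\end{align*}
for all $\bm\lambda\ge\bm 0$. This contradiction proves \eqref{eq:ind}.

Since $\rho$ is sublinear, \eqref{eq:ind} gives $\rho(Z)\le\rho(1)\E Z$ for
simple $Z\ge0$. Applying this bound to $b-Z$, where $b=\max Z$, yields
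\[
b\rho(1)\le\rho(Z)+\rho(b-Z)\le\rho(Z)+\rho(1)(b-\E Z),
\]
which is the reverse inequality. Continuity extends the equality to all
nonnegative $Z\in\mathcal L_1(\mu)$.
\end{proof}

\begin{remark}
A coherent risk satisfying \eqref{eq:mean} is the expectation, by translation
equivariance and continuity. Thus \cite[Theorem 3]{KP} fails for every other
real-valued law-invariant coherent risk on $\mathcal L_1$, including CVaR at
each nontrivial level. It also fails for the mean-absolute deviation
$\E Z+c\,\E|Z-\E Z|$ with any $c>0$. Conclusions like \eqref{eq:mean} are known
as collapse to the mean; see \cite{Bellini}, where the cause is linearity along
a direction rather than duality.
\end{remark}

We close by comparing proofs. The risk-neutral arguments of
\cite{LZ,Ribeiro,Chamon,KP} invoke Lyapunov's theorem. In
Corollary~\ref{cor:neutral} its place is taken by one ordinary median per grid
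cell. For nonlinear risks, \cite{KPrev} needs an infinite-dimensional vector
measure, a verification of thinness, and the Kingman--Robertson theorem. In
Theorem~\ref{thm:main} all three are replaced by letting the medians depend on
$h$. The only outside facts we use are basic measure theory (densities,
conditional distributions and Bayes' formula), continuity of finite lower
semicontinuous convex functions, and separation in $\R^{m+1}$.

\section{Conclusion}
The strong duality theorem of \cite{KP} is false as stated, and among
law-invariant coherent outer risks it holds only for the expectation. It becomes
true for all real-valued convex outer risks once they act on conditional means
with nonatomic conditional laws, and it then has an elementary proof by rounding
and bisection. We do not claim that Assumption~\ref{as:new} is necessary for
risks that are not law-invariant, and we have not addressed the separate theorem
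of \cite{KPrev} on nondecomposable policies.

\end{document}
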